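# Minimax rates for tail index regression trees and the price of a single threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a positive tail index that is constant on the leaves of an unknown tree with $K\ge5$ leaves in dimension $d$. The tails satisfy a second-order condition with known exponent $\beta$ and known constants. For $n\ge K\log(ed)$, we show that the minimax squared error is of order $(K\log(ed)/n)^{2\beta/(2\beta+1)}$. In fixed dimension, not knowing the partition therefore costs only a constant factor. The rate is attained, without knowledge of $K$, by a penalized tree that uses several thresholds. In fixed dimension, Generalized Pareto trees with $O(K)$ leaves fitted above a single threshold cannot attain it. They lose a power of $n/K$ with any deterministic common threshold, and a power of $\log(n/K)$ with the true conditional quantile at any level $p\ge K\log(ed)/n$. We also determine the minimax risk of all procedures that see only the exceedances of a given threshold, when the lightest tail produces enough of them.

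## 1 Introduction

The Peaks over Threshold method describes a tail by fitting a Generalized Pareto (GP) distribution to the excesses over a high threshold [1, 16]. In the presence of covariates, Farkas, Heranval, Lopez and Thomas [10] let the GP parameters be constant on the leaves of a tree, which they grow and prune with the CART algorithm [6]. For $K$ leaves and about $k_n$ exceedances, they bound the squared stochastic error by a multiple of $K(\log k_n)^2/k_n$ under a curvature condition. The bias of the GP approximation is treated separately. We ask how far such guarantees can be improved, and whether the limits come from the problem or from the method.

Without covariates, the limits are well understood. Hall and Welsh [14] showed that the optimal squared error under a second-order condition with exponent $\beta$ is $n^{-2\beta/(2\beta+1)}$, and Drees [9] refined their bound. Adaptation to $\beta$ is studied in [5, 7, 15]. With covariates, Wang and Tsai [19] and Sasaki et al. [17] obtain rates for parametric and sparse models. Yang [21] shows that the exceedances of a common threshold concentrate where the tail is heaviest, which slows down tail index regressions. The boosting and forest methods of [12, 18] use an estimated conditional quantile as the threshold. We know of no minimax rate for a tail index on an unknown partition.

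In mean regression, an unknown partition costs a logarithm. The Gaussian minimax rate for $K\ge3$ constant pieces on a line is $K\log(en/K)/n$ (see [11, Theorem 4.1]), and least squares trees achieve $K\log(nd)/n$ [8, 20]. The closest precedent for our results is due to Gao, Han and Zhang [11, Section 4.5]. For monotone step functions, they show that an iterated logarithm disappears under $\ell_s$ losses with $s<2$, and that maximum likelihood does not benefit from this.

We prove that, for the tail index, the factor $\log n$ disappears under the squared loss itself, with no shape constraint and no condition on the leaf sizes. The reason is that a large change of the index can be detected above a low threshold, where data are abundant. A procedure that keeps only the exceedances of one high threshold gives up this information. We determine the resulting minimax risk over a wide range of thresholds. We then show that, in fixed dimension, GP trees with $O(K)$ leaves are suboptimal for every deterministic common threshold, and remain so above the true conditional quantile.

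Section 2 presents the model, the GP trees and our estimator. Section 3 states the upper and lower bounds, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Regression trees for the tail index

### 2.1 The model

We observe i.i.d. copies $(\mathbf X_i,Y_i)_{1\le i\le n}$ of $(\mathbf X,Y)\in\mathbb R^d\times\mathbb R$, and write $\overline F(y\mid\mathbf x)=\mathbb P(Y>y\mid\mathbf X=\mathbf x)$. A *tree* is a function that is constant on the leaves of a recursive partition by rules of the form $x^{(l)}\le z$. We regard its splits as part of the tree $f$, and write $|f|$ for its number of leaves. Leaves may be empty, so a tree can always be given additional leaves.

Fix $0<\gamma_{\min}<\gamma_{\max}$, $\beta>0$, $A>1$ and $B>0$, and let $\Gamma=[\gamma_{\min},\gamma_{\max}]$.

**Assumption 2.1.** There are a tree $\gamma_0$ with at most $K$ leaves and values in $\Gamma$, and a function $a$ with values in $[1/A,A]$, such that for all $\mathbf x$ and all $y\ge1$,
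$$\left|\frac{\overline F(y\mid\mathbf x)}{a(\mathbf x)\,y^{-1/\gamma_0(\mathbf x)}}-1\right|\le B\,y^{-\beta/\gamma_0(\mathbf x)}.\tag{2.1}$$

We denote by $\mathcal P_K$ the set of laws satisfying Assumption 2.1. Condition (2.1) is a conditional version of the one in [7, 14]. The law $P_{\mathbf X}$ of the covariates is arbitrary and may have atoms. The function $a$ and the remainder in (2.1) need not be smooth or follow the tree.

It is often convenient to work with $\alpha_0=1/\gamma_0$. It takes values in $[\alpha_-,\alpha_+]=[1/\gamma_{\max},1/\gamma_{\min}]$.

### 2.2 GP trees with a single threshold

The GP log-likelihood of an excess $z$ is $\phi(z,\sigma,\gamma)=-\log\sigma-(1+1/\gamma)\log(1+\gamma z/\sigma)$.

**Definition 2.2.** Let $U$ be a threshold function. A *GP tree above $U$* is a tree-valued estimator computed from $U$ and $(\mathbf X_i,Y_i\vee U(\mathbf X_i))_{i\le n}$, with the following property. In each leaf that contains exceedances, its value is the shape component of a maximizer over $(0,\infty)\times\Gamma$ of $\sum_i\phi(Y_i-U(\mathbf X_i),\sigma,\gamma)$, where the sum runs over the exceedances in the leaf.

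The partition may be chosen by any rule, greedy or exhaustive, with any pruning. With $U\equiv u$, this includes the procedure of [10] with the scale parameter left unconstrained. We also consider the true conditional quantile $U(\mathbf x)=Q_p(\mathbf x)=\inf\{y:\overline F(y\mid\mathbf x)\le p\}$.

### 2.3 A tree with several thresholds

Fix $u\ge1$. Our estimator uses only the data
$$\mathcal D_u=(\mathbf X_i,Y_i\vee u)_{1\le i\le n},$$
that is, all the covariates and the exceedances of $u$. When the whole sample is available, we take $u=1$.

#### 2.3.1 Comparing two values

Let $\kappa_0,\kappa_1,\kappa_2>0$ be the constants of Lemma C.1, and set $\kappa=\kappa_1\kappa_2/2$. For $\eta>0$, define
$$\pi(\eta)=\min(u^{-\alpha_+},\eta^{1/\beta}),\qquad J(\eta)=\kappa\,\eta^2\pi(\eta).$$
Given $\alpha_1\ne\alpha_2$ in $[\alpha_-,\alpha_+]$, put
$$\eta=|\alpha_1-\alpha_2|,\qquad\bar\alpha=\frac{\alpha_1+\alpha_2}2,\qquad t=\max\{u,(\kappa_0\eta)^{-1/(\beta\bar\alpha)}\}.$$
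The evidence for $\alpha_2$ against $\alpha_1$ carried by a response $y$ is measured by
$$S(\alpha_1,\alpha_2;y)=\operatorname{sign}(\alpha_1-\alpha_2)\,\kappa_1\eta\left\{\mathbf 1_{y>et}-e^{-\bar\alpha}\mathbf 1_{y>t}-\kappa_2\eta\,\pi(\eta)\right\}.$$
This score is antisymmetric in $(\alpha_1,\alpha_2)$. The comparison of the exceedances of $t$ and $et$ is taken from Carpentier and Kim [7]. Here the threshold $t$ depends on the two values being compared, and is low when they are far apart.

#### 2.3.2 Comparing two trees

For $k>0$, define $\varepsilon_k$ by $nJ(\varepsilon_k)=k$. A *candidate* is a tree $f$ with $|f|\le n$ and values in the grid $(\alpha_-+\varepsilon_{|f|}\mathbb N_0)\cap[\alpha_-,\alpha_+]$.

Candidates are compared at resolutions $j=0,1,\dots$, after removing the observations close to their splits. Let $b=b_j(f)=\lceil2^{-j}n/|f|\rceil$. The *trimmed leaves* of $f$ are obtained as follows.

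- At the root, retain the indices $1,\dots,b\lfloor n/b\rfloor$.
- At each split, sort the retained indices along the splitting coordinate, breaking ties by index. Suppose that the rule sends $n_L$ of them to the left and $n_R$ to the right. Retain the first $b\lfloor n_L/b\rfloor$ in the left child and the last $b\lfloor n_R/b\rfloor$ in the right child.

For two candidates $f$ and $g$, consider the sets of indices retained by both trees that meet each leaf of $f$ in either no point or at least $b_j(f)$ points, and likewise for $g$. These sets are stable under union. Let $\mathcal C_j(f,g)$ be the largest one, and define
$$I_j(f,g)=\{i\in\mathcal C_j(f,g):|f(\mathbf X_i)-g(\mathbf X_i)|\ge4\varepsilon_{|f|\vee|g|}\},$$
$$T_j(f,g)=\sum_{i\in I_j(f,g)}S(f(\mathbf X_i),g(\mathbf X_i);Y_i).$$
By construction, $T_j(g,f)=-T_j(f,g)$.

#### 2.3.3 Selection of a tree

Let $L_j=\log(8^{j+4}d)$. We choose a candidate $\widehat f$ that minimizes
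$$\operatorname{crit}(f)=2|f|+\sup_{j\ge0}\ \sup_{g\text{ candidate}}\left\{\frac{T_j(f,g)}{L_j}-|g|\right\},\tag{2.2}$$
and we set $\widehat\gamma_u=1/\widehat f$. For a given sample the criterion takes finitely many values, so a minimizer exists.

Selection by pairwise tests follows Birgé [3] and Baraud, Birgé and Sart [2]. As in CART pruning, the penalty is linear in the number of leaves. The estimator depends on $\Gamma,\beta,A,B$, but not on $K$.

## 3 Main results

### 3.1 Notations

We write $\|f\|_s^s=\int|f|^s\,\mathrm dP_{\mathbf X}$, and
$$q=2+\frac1\beta,\qquad r=\frac{\gamma_{\max}}{\gamma_{\min}},\qquad N=\frac n{K\log(ed)},\qquad m=n\,u^{-1/\gamma_{\min}}.$$
Up to a constant, $m$ is the expected number of exceedances of a large threshold $u$ when all observations have the lightest admissible tail. For $k,t>0$, let
$$\Lambda_k(t)=\frac kt\log\big(ed(1+t/k)\big).$$
This function increases with $k$ and decreases with $t$. For $\lambda\ge1$, it satisfies $\Lambda_{\lambda k}(t)=\Lambda_k(t/\lambda)\le\lambda\Lambda_k(t)$. If $N\ge1$, then
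$$1/N\le\Lambda_K(n)\le C\log(eN)/N.\tag{3.1}$$

The positive constants $c$ and $C$, and those implied by $\asymp$, depend only on $\Gamma,\beta,A,B$ and on the parameters $s$ and $\vartheta$ where these appear. They never depend on $n,K,d$ or $u$.

### 3.2 Deviation bounds

**Theorem 3.1.** *Let $u\ge1$, $K\ge1$, $N\ge1$ and $\xi>0$. Under Assumption 2.1, with probability at least $1-2e^{-\xi}$, the tree $\widehat\gamma_u$ has at most $5K+2\xi$ leaves and*
$$\|\widehat\gamma_u-\gamma_0\|_2^2\le C\Big(1+\frac\xi K\Big)\Big\{N^{-\frac{2\beta}{2\beta+1}}+\Lambda_K(m)\Big\}.$$
*In particular, $\mathbb E\|\widehat\gamma_u-\gamma_0\|_2^2\le C\{N^{-2\beta/(2\beta+1)}+\Lambda_K(m)\}$.*

This bound concerns the total error. It includes the bias and the selection of both the partition and its size. The proof is given in Section A.3.

### 3.3 Minimax rates

We first consider estimators that may use the whole sample.

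**Theorem 3.2.** *Let $K\ge5$, $N\ge1$ and $s\ge1$. Then*
$$\inf_{\widetilde\gamma}\sup_{\mathcal P_K}\mathbb E\|\widetilde\gamma-\gamma_0\|_s^s\asymp\begin{cases}\left(\dfrac{K\log(ed)}n\right)^{s\beta/(2\beta+1)}&\text{if }s<2+1/\beta,\\[2ex]\dfrac Kn\log\big(ed(1+n/K)\big)&\text{if }s\ge2+1/\beta,\end{cases}$$
*and $\widehat\gamma_1$ attains both rates. The lower bound $c(K/n)^{s\beta/(2\beta+1)}$ holds even over a subclass in which all the trees have the same partition.*

The squared loss always falls in the first case. In fixed dimension its minimax rate is $(K/n)^{2\beta/(2\beta+1)}$, whether or not the partition is known.

The transition can be understood as follows. Shift the index by $\eta$ on about $K$ small cells of total probability $\delta$. The cells cannot be located when $n\delta\eta^q\lesssim K\log(ed/\delta)$, and missing them costs $\delta\eta^s$. For $s<q$, the worst case is $\delta\asymp1$, so there is no logarithm of $n$.

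The next result covers every procedure that sees the responses only above $u$.

**Theorem 3.3.** *Let $K\ge5$ and $u\ge1$, and assume that $m\ge K\log(ed)\{\log(eu)\}^3$. Then, the infimum being over all estimators based on $\mathcal D_u$,*
$$\inf_{\widetilde\gamma}\sup_{\mathcal P_K}\mathbb E\|\widetilde\gamma-\gamma_0\|_2^2\asymp N^{-\frac{2\beta}{2\beta+1}}+\frac Km\log\big(ed(1+m/K)\big).$$
*The second term remains a lower bound over the laws in $\mathcal P_K$ that have exactly Pareto conditional tails on $[1,\infty)$ and satisfy $\mathbb P(Y>u)\asymp u^{-1/\gamma_{\max}}$.*

Both theorems are proved in Section A.5. Theorem 3.3 has two consequences.

First, the effective sample size is $m$, and not the expected number of exceedances $k_n=n\mathbb P(Y>u)$. For the laws in the last assertion, $m\asymp n(k_n/n)^r$. Fix $K$ and $d$, and take $k_n\asymp n^\zeta$ with $1-1/r<\zeta<1$. The risk is then at least $c\,n^{-1+r(1-\zeta)}\log n$, although the excesses are exactly GP distributed. This exceeds $(\log k_n)^2/k_n$ by a power of $n$. A bound of the order obtained in [10] can therefore hold for the total error only under a further restriction on the model.

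Second, for fixed $d$ and in the range of the theorem, the exceedances suffice for the optimal rate if and only if
$$m\gtrsim KN^{2\beta/(2\beta+1)}\log(eN).$$
This is $\log(eN)$ times the value of $m$ that balances the variance $K/m$ against the squared bias $(m/n)^{2\beta}$. An optimal procedure must thus use observations from below the threshold that the usual trade-off recommends.

### 3.4 The price of a single threshold

A GP tree that lowers its threshold to obtain these observations incurs their bias.

**Theorem 3.4.** *Let $\vartheta\ge1$. There is a constant $N_0$ such that the following holds for $K\ge5$ and $N\ge N_0$.*

*(i) For every deterministic $u\ge1$, every GP tree $\widetilde\gamma$ above $u$ with at most $\vartheta K$ leaves satisfies*
$$\sup_{\mathcal P_K}\mathbb E\|\widetilde\gamma-\gamma_0\|_2^2\ge c\,\Lambda_K(n)^{\frac{2\beta}{2\beta+r}}.$$

*(ii) For every deterministic $p\in[1/N,1)$, every GP tree $\widetilde\gamma$ above the true conditional quantile $Q_p$ with at most $\vartheta K$ leaves satisfies*
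$$\sup_{\mathcal P_K}\mathbb E\|\widetilde\gamma-\gamma_0\|_2^2\ge c\,\Lambda_K(n)^{\frac{2\beta}{2\beta+1}}.$$

The proof is in Section A.6. As an illustration, take $\beta=1$ and $\Gamma=[0.5,1.5]$, the values that correspond to the Burr distributions simulated in [10]. For fixed $K\ge5$ and $d$, the worst-case squared errors over $\mathcal P_K$ compare as follows.

| Procedure | Worst-case squared error |
|---|---|
| GP tree with $O(K)$ leaves, common threshold | at least $c(\log n/n)^{2/5}$ |
| GP tree with $O(K)$ leaves, true conditional quantile | at least $c(\log n/n)^{2/3}$ |
| $\widehat\gamma_1$, which is minimax | of order $n^{-2/3}$ |

## 4 Conclusion

We have determined the minimax rate for a tail index that is constant on an unknown tree, and the cost of seeing only the exceedances of one threshold. The logarithm that usually accompanies an unknown partition is unnecessary under the squared loss. It is nevertheless unavoidable for GP trees with $O(K)$ leaves fitted above a single conditional quantile, and a common threshold costs them a power of $n/K$.

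Our estimator requires the constants of Assumption 2.1, and we do not give an efficient algorithm for minimizing (2.2). Theorem 3.4 concerns thresholds and levels that do not depend on the sample, and we do not claim that GP trees attain its bounds. Finding a greedy procedure with several thresholds that reaches the rate of Theorem 3.2 is a natural next question.

## A Proofs

Section A.1 recalls two concentration inequalities. Sections A.2 and A.3 give the upper bounds, and Sections A.4 to A.6 the lower bounds. They rely on the counting results of Appendix B and the two lemmas of Appendix C.

### A.1 Concentration inequalities

If $Z_1,\dots,Z_\nu$ are i.i.d. and nonnegative, the inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ and Chernoff's method give, for $t>0$,
$$\mathbb P\Big(\frac1\nu\sum_iZ_i\le\mathbb EZ_1-t\Big)\le\exp\Big(-\frac{\nu t^2}{2\,\mathbb EZ_1^2}\Big).\tag{A.1}$$

We also use the relative deviation inequalities of Vapnik and Chervonenkis [4, Theorem 5.1]. Let $P_n$ be the empirical measure of $n$ independent draws from $P$. Consider a class of sets with at most $\mathsf S$ traces on any $2n$ points, and put $z=(\log\mathsf S+\log4+\xi)/n$. Each of the inequalities
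$$P(E)-P_n(E)\le2\sqrt{zP(E)},\qquad P_n(E)-P(E)\le2\sqrt{zP_n(E)}$$
holds for all $E$ in the class with probability at least $1-e^{-\xi}$.

Fix a measurable function $h$. We apply this to the sets $E=\{|f-h|>t\}$, where $t\ge0$ and $f$ is a tree with at most $k$ leaves. By Lemma B.1, each of the inequalities
$$P(E)\le2P_n(E)+C\Lambda_k(n)+\frac{4\xi}n,\qquad P_n(E)\le2P(E)+C\Lambda_k(n)+\frac{4\xi}n\tag{A.2}$$
holds for all these sets with probability at least $1-e^{-\xi}$.

### A.2 Deviation results

Write $\alpha_0$ as a tree with exactly $K$ leaves, which is possible with $K\le n$ since $N\ge1$. Rounding its values down gives a candidate $f_0$ with $|f_0-\alpha_0|\le\varepsilon_K$. For a candidate $g$, let
$$D_j(g)=\sum_{i\in I_j(f_0,g)}J\big(|f_0(\mathbf X_i)-g(\mathbf X_i)|\big).$$

**Proposition A.1.** *With probability at least $1-e^{-\xi}$, for all $j\ge0$,*
$$|\widehat f|+D_j(\widehat f)/L_j\le K':=5K+2\xi.$$

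*Proof.* We work conditionally on the covariates. For $i\in I_j(f_0,g)$, we have $|\alpha_0-f_0|(\mathbf X_i)\le|f_0-g|(\mathbf X_i)/4$. Lemma C.1 and independence give
$$\mathbb E\exp\{T_j(f_0,g)+D_j(g)\}\le e^{-D_j(g)}.\tag{A.3}$$

Fix $j$ and $k=|g|$. The trimmed leaves of $g$ determine $\mathcal C_j(f_0,g)$. Together with the values of $g$ on the leaves that meet this set, they determine $T_j(f_0,g)$ and $D_j(g)$. We first fix the trimmed leaves and sum $e^{-D_j(g)}$ over these values. The sum is a product with one factor per leaf.

Consider a leaf whose intersection $\mathcal S$ with $\mathcal C_j(f_0,g)$ is nonempty, so that $|\mathcal S|\ge2^{-j}n/k$. Let $\bar v$ be a median of $(f_0(\mathbf X_i))_{i\in\mathcal S}$, and let $v$ be the value of $g$ on the leaf. At least half of the points of $\mathcal S$ satisfy $|f_0(\mathbf X_i)-v|\ge|\bar v-v|$. Note also that $J(\eta)/\eta^2$ is nondecreasing. If $|v-\bar v|\ge4\varepsilon_{k\vee K}$, the leaf therefore contributes to $D_j(g)$ at least
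$$\frac{|\mathcal S|}2J(|v-\bar v|)\ge\frac{|\mathcal S|}2\,\frac{|v-\bar v|}{\varepsilon_k}\,\frac kn\ge2^{-j-1}\frac{|v-\bar v|}{\varepsilon_k}.$$
The number of other grid values is at most $1+8\varepsilon_{k\vee K}/\varepsilon_k\le9(1\vee K/k)^{1/2}$. The factor associated with the leaf is thus at most
$$9(1\vee K/k)^{1/2}+2\sum_{l\ge0}\exp(-2^{-j-1}l)\le15\cdot2^j(1\vee K/k)^{1/2}.$$
Since $(1\vee K/k)^k\le e^K$, the product over the leaves is at most $(15\cdot2^j)^ke^K$.

By Lemma B.2, there are at most $(16ed\,2^j)^k$ families of trimmed leaves. Moreover,
$$\sum_{j\ge0}\sum_{k\ge1}(240ed\,4^j)^ke^{-kL_j}\le\sum_{j\ge0}\sum_{k\ge1}(4\cdot2^j)^{-k}\le1.$$
Markov's inequality, (A.3) and a union bound now show that, with probability at least $1-e^{-\xi}$,
$$T_j(f_0,g)+D_j(g)\le|g|L_j+K+\xi\qquad\text{for all }j\text{ and }g.$$

On this event $\operatorname{crit}(f_0)\le3K+\xi$, because $L_j\ge1$. Taking $g=f_0$ in (2.2) and using antisymmetry, we also get
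$$\operatorname{crit}(\widehat f)\ge2|\widehat f|-\frac{T_j(f_0,\widehat f)}{L_j}-K\ge|\widehat f|+\frac{D_j(\widehat f)}{L_j}-2K-\xi.$$
The result follows from $\operatorname{crit}(\widehat f)\le\operatorname{crit}(f_0)$. ∎

### A.3 Proof of Theorem 3.1

We work on the event of Proposition A.1. Let $h=(K'\log(ed)/n)^{1/q}$. Since the loss is bounded, we may assume that $h\le1$. The definition of $\varepsilon_{K'}$ gives
$$\varepsilon_{K'}^2\le C\{(K'/n)^{2/q}+K'/m\}.\tag{A.4}$$

Put $\Delta_i=|\widehat f(\mathbf X_i)-f_0(\mathbf X_i)|$ and $\mathcal E=\{i:\Delta_i\ge4\varepsilon_{K'}\}$. By Proposition A.1 and Lemma B.2, for every $j$ there is a set $\mathcal B_j$ of indices such that
$$|\mathcal B_j|\le4\cdot2^{-j}n+4K',\qquad\sum_{i\in\mathcal E\setminus\mathcal B_j}J(\Delta_i)\le K'L_j.\tag{A.5}$$
We split $\mathcal E$ into the set $\mathcal E_1$ on which $\Delta_i^{1/\beta}\le u^{-\alpha_+}$ and its complement $\mathcal E_2$.

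On $\mathcal E_1$, we have $J(\Delta_i)=\kappa\Delta_i^q$. For $t\ge h$, apply (A.5) with $j=\lceil q\log_2(t/h)\rceil$. As $L_j\le C(1+j)\log(ed)$,
$$\frac1n\#\{i\in\mathcal E_1:\Delta_i>t\}\le C\Big(\frac ht\Big)^q\Big(1+\log\frac th\Big)+4h^q.$$
For $t<h$, we bound this proportion by $1$. Integrating against $st^{s-1}$ over $[0,\alpha_+]$ yields
$$\frac1n\sum_{i\in\mathcal E_1}\Delta_i^s\le Ch^s\qquad\text{for }1\le s<q.\tag{A.6}$$

On $\mathcal E_2$, we have $J(\Delta_i)=\kappa\Delta_i^2m/n$. With $j=\lceil\log_2(1+m/K')\rceil$, (A.5) gives
$$\frac1n\sum_{i\in\mathcal E_2}\Delta_i^2\le C\frac{K'}m+\frac{K'L_j}{\kappa m}\le C\Lambda_{K'}(m).\tag{A.7}$$

Now integrate the first inequality of (A.2), applied to the function $\alpha_0$ and $k=\lfloor K'\rfloor$, against $st^{s-1}$ over $[0,\alpha_+]$. Outside a further event of probability $e^{-\xi}$,
$$\|\widehat f-\alpha_0\|_s^s\le\frac2n\sum_{i=1}^n(\Delta_i+\varepsilon_K)^s+C\Lambda_{K'}(n).\tag{A.8}$$
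Take $s=2<q$. Since $m\le n$, (A.4) and (A.6)–(A.8) bound the left-hand side by $C\{h^2+\Lambda_{K'}(m)\}$. This is at most $C(K'/K)\{N^{-2/q}+\Lambda_K(m)\}$. Finally, $|\widehat\gamma_u-\gamma_0|\le\gamma_{\max}^2|\widehat f-\alpha_0|$. The bound in expectation follows by integrating over $\xi$. ∎

### A.4 A general lower bound

**Lemma A.2.** *Let $K\ge5$. Let $F_0$ and $F_1$ be distributions satisfying (2.1), with values of $\alpha_0$ in $[\alpha_-,\alpha_+]$ that differ by $\eta$. Assume that the Kullback–Leibler divergence of the law of $Y\vee u$ under $F_1$ from its law under $F_0$ is at most $\mathfrak d>0$. Then there is a finite family in $\mathcal P_K$ on which every estimator based on $\mathcal D_u$ satisfies*
$$\max\mathbb E\|\widetilde\gamma-\gamma_0\|_s^s\ge c\,\eta^s\min\{1,\Lambda_K(n\mathfrak d)\}.$$
*In this family, $\mathbf X$ is uniform on $[0,1]^d$. The conditional law of $Y$ is $F_0$ or $F_1$ on $\{x^{(1)}\le1/2\}$. On $\{x^{(1)}>1/2\}$, it is Pareto with index $\gamma_{\max}$, and the bound still holds if the responses there are fully observed. If $n\mathfrak d\le K/4$, the lower bound $c\eta^s$ holds for a family of trees sharing one partition.*

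*Proof.* Let $M=\lfloor(K-1)/4\rfloor\ge K/8$, and let $R\ge4$ be an integer. Along the first coordinate, cut $\{x^{(1)}\le1/2\}$ into $M$ equal slabs, and cut each slab into $R$ equal cells. If $d=1$, a *patch* is a cell. If $d\ge2$, it is the intersection of a cell with $\{x^{(l)}\le1/2\}$ for some $l\ge2$.

Each slab contains $H=R\max(1,d-1)$ patches. They have a common measure $\mu\in[1/(4MR),1/(2MR)]$, and the symmetric difference of any two has measure at least $\mu$. Choose one patch in each slab, independently and uniformly. Use $F_1$ on the chosen patches and $F_0$ on the rest of the slabs. The resulting index is a tree with at most $4M+1\le K$ leaves.

Put $z=16n\mathfrak d/K$, and suppose that
$$z\le R\log H.\tag{A.9}$$
Fix a slab and condition on the patches chosen in the others. Comparing with the law that has no patch in this slab, we see that the mutual information between its patch and the data is at most $n\mu\mathfrak d\le z/(4R)\le(\log H)/4$. By Fano's inequality, any guess of the patch is wrong with probability at least $1-1/4-\log2/\log H\ge1/4$.

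Apply this to the patch whose index function is closest to $\widetilde\gamma$ in $L^s$ on the slab. When this guess is wrong, the triangle inequality shows that the loss on the slab is at least $c\mu\eta^s$. Summing over the slabs gives a risk of at least $c\eta^s/R$.

It remains to choose $R$. Let $\mathcal L=\log(ed(1+z))$ and $R=\lceil4+4z/\mathcal L\rceil$. Since $1\le\mathcal L\le\sqrt{ed(1+z)}$,
$$H\ge Rd/2\ge2d(1+z)/\mathcal L\ge\sqrt{d(1+z)}.$$
As $H\ge4$, this gives $\mathcal L\le3\log H$, and (A.9) follows. Moreover, $1/R\ge c\min(1,\mathcal L/z)\ge c\min\{1,\Lambda_K(n\mathfrak d)\}$.

If $n\mathfrak d\le K/4$, we may instead take $R=H=4$, with the cells as patches. Then (A.9) holds, and all the trees are constant on the same $4M+1$ leaves. ∎

Below we use that the divergence between exponential laws with rates in $[\alpha_-,\alpha_+]$ differing by $\eta$ is at most $\eta^2/\alpha_-^2$.

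### A.5 Proofs of Theorems 3.2 and 3.3

**Upper bounds.** For Theorem 3.3, the upper bound is Theorem 3.1. For Theorem 3.2, take $u=1$ in Section A.3, so that $m=n$ and $\varepsilon_{K'}\le Ch$.

If $s<q$, then $\Lambda_{K'}(n)\le Ch^s$ by (3.1). On $\mathcal E_2$ we have $\Delta_i>1$, hence $\Delta_i^s\le C\Delta_i^2$. Thus (A.6)–(A.8) bound the loss by $Ch^s$.

If $s\ge q$, then $\Delta_i^s\le CJ(\Delta_i)$ and $\varepsilon_{K'}^s\le Ch^q\le C\Lambda_{K'}(n)$. Using (A.5) with $j=\lceil\log_2(1+n/K')\rceil$, and then (A.8), bounds the loss by $C\Lambda_{K'}(n)$.

In both cases, integration over $\xi$ gives the stated rate.

**Lower bound in Theorem 3.2.** We use a pair of Hall–Welsh type [14]. Let $t=(B\beta\alpha_+/\eta)^{1/(\beta\alpha_+)}$. There is a constant $\eta_1\in(0,\alpha_+-\alpha_-]$ such that $t\ge1$ and $t^\eta\le A$ for all $\eta\le\eta_1$. For $y\ge1$, set
$$\overline F_0(y)=y^{-\alpha_++\eta},\qquad\overline F_1(y)=\begin{cases}y^{-\alpha_++\eta}&\text{if }y\le t,\\ t^\eta y^{-\alpha_+}&\text{if }y>t.\end{cases}$$
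Then $F_1$ satisfies (2.1) with $a=t^\eta$, because for $y\le t$,
$$1-(y/t)^\eta\le\eta\log(t/y)\le\frac\eta{\beta\alpha_+}\Big(\frac ty\Big)^{\beta\alpha_+}=By^{-\beta\alpha_+}.$$
Both laws are carried by $[1,\infty)$, so $\mathcal D_1$ is the whole sample. They agree below $t$, and their divergence is at most $t^{-\alpha_++\eta}\eta^2/\alpha_-^2\le C\eta^q$.

Apply Lemma A.2. The choice $\eta=\eta_1N^{-1/q}$ gives the lower bound $cN^{-s/q}$. The choice $\eta=\eta_1$ gives $c\Lambda_K(n)$, since $\Lambda_K(n)$ is bounded by (3.1). The choice $\eta=c(K/n)^{1/q}$ with $c$ small gives the assertion about a fixed partition.

**Lower bound in Theorem 3.3.** The first term comes from Theorem 3.2, as the assumption implies $N\ge1$. For the second, let $\omega=\log(eu)$ and $\eta=\min(\log A,\alpha_+-\alpha_-)/\omega$. For $y\ge1$, set
$$\overline F_0(y)=u^{-\eta}y^{-\alpha_++\eta},\qquad\overline F_1(y)=y^{-\alpha_+},\tag{A.10}$$
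and put the remaining mass of $F_0$ at $0$. Both laws satisfy (2.1) with zero remainder. Both give probability $u^{-\alpha_+}$ to $\{Y>u\}$, and on this event $\log(Y/u)$ is exponential. We can therefore take $\mathfrak d=u^{-\alpha_+}\eta^2/\alpha_-^2$, so that $n\mathfrak d\le Cm/\omega^2$. For every $u\ge1$, Lemma A.2 gives the lower bound
$$c\,\omega^{-2}\min\{1,\Lambda_K(m/\omega^2)\}=c\min\Big\{\frac1{\omega^2},\ \frac Km\log\Big(ed\Big(1+\frac m{K\omega^2}\Big)\Big)\Big\}.\tag{A.11}$$

If $m\ge K\log(ed)\omega^3$, then $\Lambda_K(m/\omega^2)\le C$ and $m/(K\omega^2)\ge(m/K)^{1/3}$. Hence (A.11) is at least $c\Lambda_K(m)$. In this family, $\mathbb P(Y>u)=(u^{-\alpha_+}+u^{-\alpha_-})/2$, which proves the last assertion. ∎

### A.6 Proof of Theorem 3.4

Write $\Lambda=\Lambda_K(n)$, and let $c_0$ and $C_0$ be the constants of Lemma C.2. We choose a large constant $C_1\ge1$ below. By (3.1), we can then take $N_0\ge3$ such that $C_1\Lambda<1$. Define $u_*$ and $p_*$ by
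$$u_*^{-(2\beta+r)\alpha_-}=C_1\Lambda,\qquad p_*^{2\beta+1}=C_1\Lambda.$$

**Low thresholds.** In case (i), suppose that $u\le u_*$. Take
$$\eta=c_1u^{-\beta\alpha_-},\qquad\gamma_0=\gamma_{\max}-\eta,\qquad p=u^{-1/\gamma_0},$$
where $c_1\le\min\{1,(\gamma_{\max}-\gamma_{\min})/2\}$. Since $\eta\log u$ is bounded, $p\ge c_2u^{-\alpha_-}$ for a constant $c_2$ that does not depend on $c_1$. Thus $\eta\le c_0p^\beta$ for $c_1$ small enough. Furthermore,
$$p\eta^2\ge c\,(C_1\Lambda)^{(2\beta+1)/(2\beta+r)}\ge c\,C_1\Lambda\ge C_0\Lambda$$
for $C_1$ large enough. Lemma C.2 gives a risk of at least $c\eta^2\ge c\Lambda^{2\beta/(2\beta+r)}$.

In case (ii), suppose that $p\ge p_*$. Let $\gamma_0$ be the midpoint of $\Gamma$, and take $u=p^{-\gamma_0}$ and $\eta=c_0p^\beta$. Then $p\eta^2\ge c_0^2C_1\Lambda\ge C_0\Lambda$ for $C_1$ large enough. Lemma C.2 gives a risk of at least $c\Lambda^{2\beta/(2\beta+1)}$.

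**High thresholds.** In case (i), if $u>u_*$, the estimator is a function of $\mathcal D_{u_*}$. Hence (A.11) applies at $u_*$.

In case (ii), if $p<p_*$, use the pair (A.10) with $u=p^{-1/\alpha_+}$. For every law of the resulting family, $Q_p$ equals $u$ on $\{x^{(1)}\le1/2\}$ and $p^{-\gamma_{\max}}$ elsewhere. Knowing $Q_p$ therefore gives no information, and (A.11) applies with $m=np$.

Let $\varrho=r$ in case (i) and $\varrho=1$ in case (ii). In both cases, (A.11) applies with
$$m\le m_*:=n(C_1\Lambda)^{\varrho/(2\beta+\varrho)},\qquad\omega\le C\log N,$$
where we used $\Lambda\ge1/N$ and $p\ge1/N$. The expression (A.11) is nonincreasing in $m$ and in $\omega$. Since $\Lambda\ge K/n$, we have $m_*/K\ge(n/K)^{2\beta/(2\beta+\varrho)}$, while $\log N\le\log(n/K)$. Consequently,
$$\log\Big(ed\Big(1+\frac{m_*}{K(C\log N)^2}\Big)\Big)\ge c\log\big(ed(1+n/K)\big).$$
The risk is thus at least $c\min\{(\log N)^{-2},\,n\Lambda/m_*\}$. By (3.1), this is at least $c\Lambda^{2\beta/(2\beta+\varrho)}$. ∎

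## B Counting trees

**Lemma B.1.** *On any $n$ points, trees with $k$ leaves induce at most $(4d)^k\binom{n+k}k$ partitions. For a fixed function $h$, the sets $\{|f-h|>t\}$ with $|f|\le k$ and $t\ge0$ have at most $(4d)^k\binom{n+3k}{3k}$ traces.*

*Proof.* There are at most $4^k$ shapes and $d^k$ choices of splitting coordinates. Given these, the numbers of points in the leaves determine how many points go left at each node. Working down from the root, they determine the partition. This proves the first bound.

In a leaf with value $v$, the trace is determined by the numbers of points with $h<v-t$, with $|h-v|\le t$ and with $h>v+t$. The second bound follows by recording three numbers per leaf instead of one. ∎

**Lemma B.2.** *At resolution $j$, trees with $k$ leaves produce at most $(16ed\,2^j)^k$ families of trimmed leaves. For any candidates $f$ and $g$,*
$$n-|\mathcal C_j(f,g)|\le4\cdot2^{-j}n+2(|f|+|g|).$$

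*Proof.* Let $b=\lceil2^{-j}n/k\rceil$. Every retained set has a size divisible by $b$, so each split discards either $0$ or $b$ indices. Record the shape, the splitting coordinates, which splits discard indices, and the sizes of the trimmed leaves. These determine the size of every retained set, working up from the leaves. They then determine the sets themselves, working down from the root. The number of families is thus at most
$$(8d)^k\binom{\lfloor n/b\rfloor+k}k\le\{8ed(1+2^j)\}^k\le(16ed\,2^j)^k.$$

Trimming $f$ discards at most $|f|b_j(f)\le2^{-j}n+|f|$ indices, and similarly for $g$. Starting from the indices retained by both trees, repeatedly empty any leaf of $f$ or $g$ that contains some indices but fewer than required. Each leaf is emptied at most once, so at most $|f|b_j(f)+|g|b_j(g)$ further indices are removed. The remaining set is contained in $\mathcal C_j(f,g)$. ∎

## C Technical lemmas

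**Lemma C.1.** *There are constants $\kappa_0,\kappa_1,\kappa_2>0$ with the following property. Let $\alpha,\alpha_1,\alpha_2\in[\alpha_-,\alpha_+]$ satisfy $\eta=|\alpha_1-\alpha_2|>0$ and $|\alpha-\alpha_1|\le\eta/4$. If the law of $Y$ satisfies (2.1) with index $1/\alpha$, then*
$$\mathbb E\exp S(\alpha_1,\alpha_2;Y)\le e^{-2J(\eta)}.$$

*Proof.* Let $\varsigma=\operatorname{sign}(\alpha_1-\alpha_2)$, so that $\eta/4\le\varsigma(\alpha-\bar\alpha)\le\eta$. For $\kappa_0\le1$, the relative remainders in (2.1) at $t$ and $et$ are at most
$$\delta=Bt^{-\alpha\beta}\le B(\kappa_0\eta)^{\alpha/\bar\alpha}\le B\kappa_0^{1/r}\,\eta\,e^{\eta|\log\eta|/\alpha_-}\le C\kappa_0^{1/r}\eta.$$
Fix $\kappa_0$ so that $\delta\le e^{-\alpha_+}\eta/32$. In particular, $\delta\le1/2$. Then
$$\Big|\frac{\overline F(et)}{\overline F(t)}-e^{-\alpha}\Big|\le4\delta\le\frac{e^{-\alpha_+}\eta}8,\qquad\varsigma(e^{-\alpha}-e^{-\bar\alpha})\le-\frac{e^{-\alpha_+}\eta}4.$$

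Let $\psi=\mathbf 1_{Y>et}-e^{-\bar\alpha}\mathbf 1_{Y>t}$ and $\kappa_1=e^{-\alpha_+}/16$. We obtain $\varsigma\,\mathbb E\psi\le-2\kappa_1\eta\overline F(t)$. Also, $|\psi|\le\mathbf 1_{Y>t}$ and $\kappa_1\eta\le1$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives
$$\mathbb E\,e^{\varsigma\kappa_1\eta\psi}\le\exp\{-\kappa_1^2\eta^2\overline F(t)\}.\tag{C.1}$$

Set $\kappa_2=\kappa_1\kappa_0^{1/\beta}/(4A)$, and note that $S=\varsigma\kappa_1\eta\psi-2\varsigma J(\eta)$. If $\varsigma=1$, the claim follows because (C.1) is at most $1$. If $\varsigma=-1$, then $\alpha<\bar\alpha$, and
$$\overline F(t)\ge\frac{t^{-\bar\alpha}}{2A}\ge\frac{\kappa_0^{1/\beta}\pi(\eta)}{2A}=\frac{2\kappa_2\pi(\eta)}{\kappa_1}.$$
So (C.1) is at most $e^{-4J(\eta)}$, and the claim follows again. ∎

The last lemma shows that no choice of a partition with $O(K)$ leaves removes the bias of the GP fit.

**Lemma C.2.** *There are constants $0<c_0\le(\gamma_{\max}-\gamma_{\min})/2$ and $C_0$ with the following property. Let $u\ge1$, let $[\gamma_0-\eta,\gamma_0+\eta]\subset\Gamma$, and put $p=u^{-1/\gamma_0}$. Assume that*
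$$0<\eta\le c_0p^\beta,\qquad p\eta^2\ge C_0\Lambda_K(n).$$
*Then there is a law in $\mathcal P_1$ with constant index $\gamma_0$, and with $Q_p\equiv u$ if $p<1$, under which every GP tree above $u$ with at most $\vartheta K$ leaves has risk at least $c\eta^2$.*

*Proof.* Let $\Delta(w)=(1-|w-1|)_+$ and $\Xi(w)=2\Delta(w-2)-\Delta(w)$. Take $\mathbf X$ uniform on $[0,1]^d$, and $Y$ independent of $\mathbf X$ with
$$\overline F(y)=y^{-1/\gamma_0}+p\,\eta\,\Xi(\log(y/u)),\qquad y\ge1.$$
The function $\Xi$ vanishes outside $[0,4]$, is bounded by $2$, and is $2$-Lipschitz. Hence $\overline F$ is a survival function as soon as $2\eta\le\alpha_-e^{-4\alpha_+}$. It satisfies (2.1) as soon as $2\eta e^{4\alpha_+}\le Bp^\beta e^{-4\beta\alpha_+}$. Both conditions hold for small $c_0$.

Given $Y>u$, the variable $W=\log(Y/u)$ has survival function $e^{-w/\gamma_0}+\eta\Xi(w)$. Therefore
$$\mathbb EW=\gamma_0+\eta,\qquad\mathbb Ee^{-W}=\frac1{1+\gamma_0}+c_3\eta,$$
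where $c_3=(1-2e^{-2})\int e^{-w}\Delta(w)\,\mathrm dw\in(0,1)$. Call a leaf containing exceedances *typical* if, over these exceedances, the average of $W$ is at least $\gamma_0+\eta/2$ and the average of $e^{-W}$ is at least $(1+\gamma_0)^{-1}+c_3\eta/2$.

*Step 1: in a typical leaf, $|\widetilde\gamma-\gamma_0|\ge c_3\eta/2$.* This is clear if $\widetilde\gamma$ is an endpoint of $\Gamma$. Otherwise, let $\tau=\widetilde\gamma/\widetilde\sigma$, and let $Z_i=Y_i-u$ denote the $\nu_\ell$ excesses in the leaf. The likelihood equations, in the form used in [13], are
$$\widetilde\gamma=\frac1{\nu_\ell}\sum_i\log(1+\tau Z_i),\qquad\frac1{1+\widetilde\gamma}=\frac1{\nu_\ell}\sum_i\frac1{1+\tau Z_i}.$$
At $\tau=1/u$, the right-hand sides are the averages of $W$ and $e^{-W}$. If $\tau\ge1/u$, the first equation gives $\widetilde\gamma\ge\gamma_0+\eta/2$. If $\tau<1/u$, the second gives $(1+\widetilde\gamma)^{-1}\ge(1+\gamma_0)^{-1}+c_3\eta/2$, and so $\widetilde\gamma\le\gamma_0-c_3\eta/2$.

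*Step 2: most exceedances lie in typical leaves.* Let $k=\lfloor\vartheta K\rfloor$, and let $\nu$ be the number of exceedances. By (A.1), $\nu\ge np/2$ with probability at least $1-e^{-np/8}\ge7/8$, for $C_0$ large.

Condition on the covariates and on the set of exceedances, with $\nu\ge np/2$. By (A.1), a fixed leaf with $\nu_\ell$ exceedances is atypical with probability at most $2e^{-c\nu_\ell\eta^2}$. Distinct leaves are independent. We take a union bound over the partitions of Lemma B.1 and over the subsets of their leaves. The probability that some tree with $k$ leaves has at least $\nu/2$ exceedances in atypical leaves is at most
$$(16d)^k\binom{n+k}k\,e^{-cnp\eta^2/4}\le\exp\{Cn\Lambda_K(n)-cnp\eta^2/4\}\le\frac18,$$
for $C_0$ large.

*Step 3: conclusion.* By Steps 1 and 2, with probability at least $3/4$, we have $\nu\ge np/2$ and the set $E=\{|\widetilde\gamma-\gamma_0|>c_3\eta/4\}$ contains at least half of the exceedances. Given the set of exceedances, their covariates are i.i.d. with law $P_{\mathbf X}$. Apply the second inequality of (A.2) to these $\nu$ points, with $\xi=3$. Its remainder is at most
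$$C\Lambda_k(np/2)\le C\Lambda_K(n)/p\le C\eta^2/C_0\le1/4$$
for $C_0$ large. Thus $P_{\mathbf X}(E)\ge1/8$ with probability at least $1/2$, and the risk is at least $c\eta^2$. ∎
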